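# How Many Consensus Rounds Does Decentralized Sparse Bayesian Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work studies the number $r$ of inner ADMM iterations that the decentralized EM algorithm CB-DSBL needs per M-step. The nodes hold i.i.d. data from an identifiable joint-sparse model of fixed dimensions with Gaussian noise. The ADMM penalty at a node is 2 divided by its number of bridge nodes, and the network size $L$ is large. We show that no fixed $r$ suffices on any growing network. The required $r$ has order $\log\log L$ on expanders and $(\log L)^{2/d}$ on tori of dimension $d\ge2$. On rings it has order $L$ if some coefficient is inactive. Above these thresholds, with high probability, the centralized solution attracts an open set of initial states. Below them, almost every initial state leads to a nonpositive variance or has no limit. This failure has high probability, except on rings, where its probability is at least nearly $1/2$.

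We also prove a global result for smooth i.i.d. local updates with subexponential bounds whose mean contracts on a compact convex set. A projected version of the scheme converges linearly from every initial state once $r$ exceeds a multiple of the time a random walk needs to spread over about $\log L$ nodes. This condition does not involve the spectral gap, and only its constants can be improved, on any network. It yields a globally convergent gradient variant of CB-DSBL with one ADMM iteration per update.

## I. Introduction

We consider a network of $L$ nodes, each holding a few noisy linear measurements of its own sparse vector. The vectors share a support and have uncorrelated coefficients, as in the joint sparsity model JSM-2. The M-SBL algorithm [2] pools such data by fitting a common vector of prior variances with expectation maximization (EM). Khanna and Murthy [1] decentralized it. In their algorithm, CB-DSBL, the E-step is local, and the M-step is replaced by $r$ warm-started iterations of the alternating direction method of multipliers (ADMM), run through designated bridge nodes.

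The communication cost of each update is proportional to $r$. The analysis in [1] concerns the inner loop with the E-step held fixed. For the complete algorithm, simulations on small networks suggested that $r=1$ is enough. The question is whether the two loops, run together, reach the centralized solution, and how $r$ must grow with the network.

The usual yardstick for consensus is the inverse spectral gap, which is of order $L^2$ on a ring and $L$ on a planar grid. We find much smaller thresholds, arising from two effects. First, a node with an unusually large observation destabilizes the iteration unless its influence is spread over about $\log L$ nodes. Second, the centralized solution often has spurious variances of size $L^{-1/2}$. EM barely contracts in these coordinates, and on a ring they support slowly growing waves.

### A. Related Work

Bridge node ADMM is due to Schizas et al. [3], and was combined with EM in [4]. Linear convergence of consensus ADMM for strongly convex costs is proved in [5]. Step sizes independent of the network are available when every local cost is convex [6]. For nonconvex local costs, the guarantees known to us use diminishing steps [7], or steps and penalties tied to the spectral gap [8], [9].

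The closest idea is that of Vogels et al. [10]. They explain the admissible step of decentralized stochastic gradient descent by an effective number of neighbors, defined through a random walk. Their theory treats convex costs, with noise redrawn at every iteration. Here the data are drawn once, the local costs are nonconvex, and the limit must equal the centralized estimate exactly.

We borrow several ideas. The contraction assumption on the mean update follows [11], and small-gain arguments were applied to decentralized optimization in [12]. Exceptional regions of logarithmic size are familiar from the Anderson model [13]. The ring instability is a random, discrete relative of the wave equation with indefinite damping [14].

### B. Contributions

The results assume the model of Section II, the penalty of Section IV-A, and large $L$.

1. For every network, we give a sufficient condition on $r$ for local convergence of CB-DSBL, and a condition under which it fails from almost every initial state. We also prove a stronger lower bound on rings (Theorem 1). These give the orders in Table I.
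2. For smooth i.i.d. local updates with contractive mean, we prove global linear convergence of a projected scheme under a local mixing condition (Theorem 2). The condition is necessary on every network, up to its constants.
3. We obtain a gradient variant of CB-DSBL that reaches the maximum likelihood (ML) estimate from every initial state with $r=1$ (Corollary 1). Its step has order $1/(D\log^2L)$ if each node uses at most $D$ bridges.

**Table I.** Order of the number of ADMM iterations per update.

| Network | Inverse spectral gap | CB-DSBL threshold | Sufficient for the variant at constant step |
|---|---|---|---|
| Ring (with $k<n$) | $L^2$ | $L$ | $\log^2L$ |
| Torus, $d=2$ | $L$ | $\log L$ | $\log L$ |
| Torus, fixed $d\ge3$ | $L^{2/d}$ | $(\log L)^{2/d}$ | $(\log L)^{2/d}$ |
| Expander | $1$ | $\log\log L$ | $\log\log L$ |

Section II states the model and Section III describes the centralized solution. Section IV contains the main results, which Section V evaluates on standard networks. Proofs are in the Appendix.

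*Notation:* Nodes are indexed by $j,l$ and coordinates by $i$. An $L\times L$ matrix acts on a stacked vector $x=(x_1,\dots,x_L)$ separately in each coordinate. The symbols $\circ$, $\dagger$ and $\|\cdot\|_F$ denote the entrywise product, pseudoinverse and Frobenius norm. Constants may depend on the data distribution and the failure probability $\delta$. They do not depend on $L$, $r$ or the network unless stated otherwise.

## II. Distributed JSM-2 System Model

Node $j$ observes
$$y_j=\Phi_jx_j+w_j\in\mathbb R^m,\qquad 1\le j\le L. \tag{1}$$
The triples $(\Phi_j,x_j,w_j)$ are i.i.d., with independent components and a law that does not depend on $L$. We assume the following.

- The noise is $\mathcal N(0,\sigma^2I)$, with known $\sigma>0$.
- The signal $x_j\in\mathbb R^n$ is centered and subgaussian, with covariance $\mathrm{diag}(\gamma^*)$. The support $\mathcal S$ of $\gamma^*$ has size $k\ge1$.
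- The columns of $\Phi_j$ have unit norm, and $\Phi_j\mathrm{diag}(v)\Phi_j^T=0$ almost surely only if $v=0$.

Gaussian or Rademacher coefficients with column-normalized Gaussian matrices, as simulated in [1], satisfy these assumptions when $m\ge2$.

Node $j$ communicates with a set $\mathcal B_j$ of $d_j\ge1$ bridge nodes. Put $\mathcal N_b=\{j:b\in\mathcal B_j\}$ and $D=\max_jd_j$. A *network* is any such assignment whose bipartite node–bridge graph is connected.

## III. Centralized Algorithm for JSM-2

For $\gamma\in\mathbb R^n_+$, let $\Gamma=\mathrm{diag}(\gamma)$ and $C_j=\sigma^2I+\Phi_j\Gamma\Phi_j^T$. M-SBL minimizes the sum of the local costs $\log\det C_j+y_j^TC_j^{-1}y_j$. With $B_j=\Phi_j^TC_j^{-1}\Phi_j$ and $q_j=\Phi_j^TC_j^{-1}y_j$, their gradients and Hessians are
$$g_j(i)=B_j(i,i)-q_j(i)^2,\qquad H_j=2B_j\circ q_jq_j^T-B_j\circ B_j. \tag{2}$$
Since $\mathbb E[y_jy_j^T\mid\Phi_j]=C_j(\gamma^*)$,
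$$\mathbb E\,g_j(\gamma)=F(\gamma)(\gamma-\gamma^*),\qquad F(\gamma)=\mathbb E[B_j\circ B_j]\succ0. \tag{3}$$
Positivity holds because $v^TFv=\mathbb E\|C_j^{-1/2}\Phi_j\mathrm{diag}(v)\Phi_j^TC_j^{-1/2}\|_F^2$.

The E-step computes the posterior second moments
$$a_j(\gamma)=\gamma-\Gamma^2g_j(\gamma), \tag{4}$$
and the M-step averages them. On the support of $\gamma$, conjugating the Jacobian of $a_j$ by $\Gamma$ gives
$$J_j=I-2\Gamma\,\mathrm{diag}(g_j)-\Gamma H_j\Gamma=E_j\circ\big(E_j+2\Gamma^{1/2}q_jq_j^T\Gamma^{1/2}\big), \tag{5}$$
where $E_j=I-\Gamma^{1/2}B_j\Gamma^{1/2}\succ0$. Hence $J_j\succ0$ by the Schur product theorem.

Let $\bar g=L^{-1}\sum_jg_j$. A *KKT point* is a $\gamma\ge0$ with $\bar g(\gamma)\ge0$ and $\Gamma\bar g(\gamma)=0$. The next lemma is a version of classical boundary asymptotics [15].

**Lemma 1.** For each $\delta>0$ there is $K$ such that, for $L\ge K$, the following hold with probability at least $1-\delta$.

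1. The ML estimate $\hat\gamma$ is the only KKT point, and $\|\hat\gamma-\gamma^*\|\le K/\sqrt L$.
2. For each $i\notin\mathcal S$, either $\hat\gamma(i)=0$ and $\bar g(\hat\gamma)(i)>0$, or $\hat\gamma(i)\ge1/(K\sqrt L)$.

Call $i$ *spurious* in the latter case. If $k<n$, a spurious coordinate exists with probability at least $1/2-\delta$.

*Proof:* See Appendix A.

## IV. Decentralized Algorithm for JSM-2

### A. Reduction of the CB-DSBL Iteration

We give the constraints of node $j$ the penalty $\rho_j=2/d_j$. When all $d_j$ are equal, as recommended in [1], this is exactly the penalty prescribed there. After computing $a_j=a_j(\gamma_j)$, CB-DSBL repeats the following updates $r$ times:
$$\gamma_j\leftarrow\frac{2a_j+\sum_{b\in\mathcal B_j}(\rho_j\gamma_b-\lambda_j^b)}4,\quad
\gamma_b\leftarrow\frac{\sum_{j\in\mathcal N_b}\rho_j\gamma_j}{\sum_{j\in\mathcal N_b}\rho_j},\quad
\lambda_j^b\leftarrow\lambda_j^b+\rho_j(\gamma_j-\gamma_b). \tag{6}$$
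The multipliers satisfy $\sum_{j\in\mathcal N_b}\lambda_j^b=0$. Define
$$W_{jl}=\sum_{b\in\mathcal B_j\cap\mathcal B_l}\frac{d_j^{-1}d_l^{-1}}{\sum_{j'\in\mathcal N_b}d_{j'}^{-1}},\qquad \Delta=I-W. \tag{7}$$
The matrix $W$ is symmetric, stochastic, positive semidefinite and irreducible. Write $\mathrm{gap}$ for the smallest positive eigenvalue of $\Delta$.

Put $\zeta_j=-\frac12\sum_b\lambda_j^b-(\Delta\gamma)_j$, so that $\sum_j\zeta_j=0$. Once the bridge variables have been updated, (6) reads
$$\gamma\leftarrow\tfrac12(\gamma+a+\zeta),\qquad a+\zeta\leftarrow W(a+\zeta).$$
One outer iteration is therefore
$$\gamma^+=\epsilon\gamma+Q(W)\big(a(\gamma)+\zeta\big),\qquad \zeta^+=W^r\big(a(\gamma)+\zeta\big)-a(\gamma), \tag{8}$$
where
$$\epsilon=2^{-r},\qquad Q(w)=\sum_{p=0}^{r-1}2^{p-r}w^p=\frac{w^r-\epsilon}{2w-1}>0.$$
This is a filtered form of dynamic average consensus [16]. A *state* is a pair $(\gamma,\zeta)$ with $\sum_j\zeta_j=0$, and "almost every" refers to Lebesgue measure on states.

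On an eigenvector of $W$ with eigenvalue $w$, the transfer function from $a$ to $\gamma$ is the function $h$ below. We also need an auxiliary function $M_s$:
$$h(z,w)=\frac{Q(w)(z-1)}{(z-w^r)(z-\epsilon)},\qquad M_s(w)=\frac{w^s-2^{-s}}{(2w-1)(1-(w/2)^s)}. \tag{9}$$
Removable singularities are filled in by continuity.

**Lemma 2.** There is an absolute constant $c_0>0$ such that, for $w\in[0,1]$:

1. $M_s(w)\le e^{-c_0s(1-w)}$ for $s\ge1/2$, and $M_s(w)\ge e^{-2s(1-w)}$ for $s\ge1$.
2. If $0\le\beta\le1/8$, and either $w=1$ or $1-w^r\ge2\beta$, then $|h(z,w)|\le M_{r/2}(w)/(1-7\beta)$ on $|z|=1-\beta$.

*Proof:* See Appendix B.

### B. Convergence of the Outer Loop

For given data, we call CB-DSBL

- *locally convergent* if, from a nonempty open set of initial states, all variances stay positive and every $\gamma_j$ tends to $\hat\gamma$;
- *nonconvergent* if, from almost every initial state, some variance becomes nonpositive or the iterates $\gamma$ have no limit.

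Let $J=\mathrm{diag}(J_1,\dots,J_L)$, evaluated at $\hat\gamma$ and restricted to its support. Put
$$T(z)=Q(W)^{-1}(zI-W^r)(z-\epsilon)-(z-1)J. \tag{10}$$

**Lemma 3.** Suppose $\hat\gamma$ is the only KKT point, and $\bar g(\hat\gamma)(i)>0$ whenever $\hat\gamma(i)=0$.

1. If $M_r(W)^{-1}\succ J$, then CB-DSBL is locally convergent.
2. If $T(z)$ is singular for some $|z|>1$, then CB-DSBL is nonconvergent.

*Proof:* See Appendix C.

### C. Selection of the Number of ADMM Iterations

Call a stochastic matrix $P$ *$v$-spread* if
$$\sum_{j=1}^L\exp\Big(-\frac1{vP_{jj}}\Big)\le\frac1v. \tag{11}$$
The *local mixing time* $\tau(v)$ is the least $s\ge0$ for which $e^{-s\Delta}$ is $v$-spread. On a vertex-transitive network, it is the time at which the return probability of the random walk falls to $1/(v\log(vL))$.

Also put $R_j=(\Delta^\dagger)_{jj}$ and $R=(L^{-1}\sum_jR_j^2)^{1/2}$. On a vertex-transitive network, $2R$ is the mean effective resistance for the conductances $W_{jl}$.

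The *ring* is the network with $\mathcal B_j=\{j-1,j,j+1\}$ modulo $L$.

**Theorem 1.** Under the model of Section II, for each $\delta>0$ there is $C$ such that the following hold for the iteration (8) on every network with $L\ge C$.

(a) If $r\ge C(\tau(C)+R)$, CB-DSBL is locally convergent with probability at least $1-\delta$.

(b) If $2r<\tau(1/C)$, it is nonconvergent with probability at least $1-\delta$.

(c) On the ring, if $k<n$ and $r\le L/C$, it is nonconvergent with probability at least $1/2-\delta$.

*Proof:* See Appendices E and F.

Since $\Delta\preceq I$, we have $(e^{-s\Delta})_{jj}\ge e^{-s}$, and so $\tau(1/C)\ge\log\log L-O(1)$. Thus every fixed $r$ fails on all sufficiently large networks, even when all nodes share one bridge.

### D. A Globally Convergent Variant

In this subsection the $a_j$ are general i.i.d. differentiable random maps from a compact convex set $\Omega\subset\mathbb R^n$ to $\mathbb R^n$, with mean $\bar a$. We assume:

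- **(H1)** The norms of $a_j$ and $\nabla a_j$, and the Lipschitz constant of $\nabla a_j$, are bounded on $\Omega$ by a subexponential random variable $\ell_j$.
- **(H2)** For some $\theta^*\in\Omega$ and $\kappa<1$, we have $\|\nabla\bar a(\theta^*)\|\le\kappa$ and $\|\bar a(\theta)-\theta^*\|\le\kappa\|\theta-\theta^*\|$ on $\Omega$.

The individual maps need not contract. Let $\Pi$ be the Euclidean projection onto $\Omega$, and let $\alpha\in(0,1]$. The *projected scheme* is (8) with $a_j(\gamma_j)$ replaced by
$$(1-\alpha)\Pi\gamma_j+\alpha\,a_j(\Pi\gamma_j). \tag{12}$$
It has the same message pattern and message sizes as CB-DSBL.

**Theorem 2.** Assume (H1) and (H2). For each $\delta>0$ there is $C$ such that the following holds on every network with $L\ge C$. Suppose that
$$r\ge C\tau(C)\qquad\text{or}\qquad r\ge C\alpha D\log^2L.$$
Then, with probability at least $1-\delta$:

1. The centralized map $\theta\mapsto\Pi\big((1-\alpha)\theta+\alpha L^{-1}\sum_ja_j(\theta)\big)$ has a unique fixed point $\hat\theta$.
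2. The projected scheme has an equilibrium with $\Pi\gamma_j=\hat\theta$ for all $j$. From every initial state, the distance to it after $t$ iterations is at most $C'(1-\beta)^t$ times the initial distance, where $\beta=C^{-1}\min\{\alpha,\,r\cdot\mathrm{gap}\}$.

The prefactor $C'$ may depend on the data, the network, $r$ and $\alpha$.

*Proof:* See Appendix G.

At $\alpha=1$, the first condition is necessary on every network, up to the values of its constants. To see this, take the EM map (4) with $\gamma^*=\mathbf 1$. Its mean Jacobian $I-F(\gamma^*)=\mathbb EJ_j$ is symmetric with spectrum in $[0,1)$, so (H1) and (H2) hold on a small ball. If $2r<\tau(1/C)$, the proof of Theorem 1(b) gives an eigenvalue outside the unit circle with probability at least $1-\delta$. This rules out conclusion 2.

**Corollary 1.** Under the model of Section II, take $\Omega=[0,\gamma_{\max}]^n$ with $\gamma_{\max}>\max_i\gamma^*(i)$, and
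$$a_j(\theta)=\theta-(\sigma^4/n)\,g_j(\theta).$$
Then Theorem 2 applies, with $\hat\theta=\hat\gamma$. In particular, for $L\ge C$, the choice $r=1$ and $\alpha=1/(CD\log^2L)$ gives linear convergence of every $\Pi\gamma_j$ to the ML estimate from every initial state, with probability at least $1-\delta$.

*Proof:* Equation (2) gives (H1) with $\ell_j=O(1+\|y_j\|^2)$. On $\Omega$, the matrix $F$ is uniformly positive definite with trace at most $n/\sigma^4$, so (3) gives (H2). By Lemma 1, $\hat\gamma\in\Omega$ with high probability, and the KKT conditions make it a fixed point. ∎

Asymptotically, this variant reduces the error by a constant factor every $O(D\log^2L+1/\mathrm{gap})$ rounds. The second term is already the cost of averaging with $W$.

## V. Evaluation on Standard Networks

On the $d$-dimensional torus, let every node be a bridge for itself and its $2d$ neighbors. Then $W=((I+\mathrm{Adj})/(2d+1))^2$. The eigenvalue of $\Delta$ at the centered frequency $p\in\mathbb Z^d$ has order $|p|^2L^{-2/d}$. Summing over frequencies gives
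$$(e^{-s\Delta})_{jj}\asymp(1+s)^{-d/2}+1/L.$$
Hence $\tau(v)\asymp(\log L)^{2/d}$ for fixed $v$. Likewise, $R$ has order $L$, $\log L$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively.

By an expander we mean a network with $\mathrm{gap}\ge c$ for a fixed $c>0$. Then $e^{-s}\le(e^{-s\Delta})_{jj}\le e^{-cs}+1/L$ and $R\le1/c$, so $\tau(v)\asymp\log\log L$.

Substituting these values in Theorems 1 and 2 gives Table I.

## VI. Conclusions

For i.i.d. nodes in fixed dimension, we determined the order of the number of inner iterations that CB-DSBL needs on rings, tori and expanders. On rings, spurious variances raise this number from $\log^2L$ to $L$. Replacing the EM weights $\gamma(i)^2$ by a constant and projecting removes this effect and gives global convergence.

Some limits remain. For unmodified CB-DSBL the positive result is local, and the negative results concern almost every initial state rather than one prescribed initialization. We did not track the dependence of the constants on the dimensions and noise level, so the results do not conflict with the small-network experiments in [1]. The threshold for general networks with $R\gg\tau$ is open.

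## Appendix

### A. Proof of Lemma 1

On any box, the first three derivatives of the local cost are bounded by the subexponential variable $\ell_j=O(1+\|y_j\|^2)$. Thus averages of $g_j$ and $H_j$ converge uniformly, and $\max_j\ell_j=O_P(\log L)$. The cost is coercive, so an ML estimate exists and is a KKT point.

We first bound all KKT points. By [17], if $X$ has full column rank, then $(X^T\Lambda X)^{-1}X^T\Lambda$ is bounded over positive diagonal $\Lambda$. Taking $X^T=[\Phi_j,I]$ shows that $\chi_j=\sup_\gamma\|C_j^{-1}\Phi_j\Gamma\|$ is finite.

Suppose the largest coordinate $\gamma(i)$ of a KKT point is at least $\sigma^2$. Then $C_j\preceq(n+1)\gamma(i)I$. Also $\gamma(i)B_j(i,i)\le1$ and $q_j(i)^2\le B_j(i,i)\|y_j\|^2/\sigma^2$. Therefore
$$\frac1{n+1}\le\frac1L\sum_j\gamma(i)B_j(i,i)=\frac1L\sum_j\gamma(i)q_j(i)^2\le\frac1L\sum_j\|y_j\|^2\min\Big\{\frac{\chi_j^2}{\gamma(i)},\frac1{\sigma^2}\Big\}.$$
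The right side decreases in $\gamma(i)$. Dominated convergence and the law of large numbers confine all KKT points to a fixed box, with probability tending to one.

A KKT point satisfies $\bar g(\gamma)^T(\gamma-\gamma^*)\le0$. By (3) and uniform convergence, all of them approach $\gamma^*$. Near $\gamma^*$ the average cost is strongly convex. This gives uniqueness and $\|\hat\gamma-\gamma^*\|=O(\|\bar g(\gamma^*)\|)=O_P(L^{-1/2})$.

The vector $Z=\sqrt L\,\bar g(\gamma^*)$ is asymptotically centered Gaussian. Its covariance is nonsingular. Indeed, $y_j$ has a positive density given $\Phi_j$, so by (2), $v^Tg_j$ can be constant only if $\Phi_j\mathrm{diag}(v)\Phi_j^T=0$ almost surely.

Let $\mathcal A\supseteq\mathcal S$ be the support of $\hat\gamma$ and put $F=F(\gamma^*)$. Taylor expansion gives
$$\sqrt L(\hat\gamma-\gamma^*)_{\mathcal A}=-F_{\mathcal{AA}}^{-1}Z_{\mathcal A}+o_P(1),$$
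$$\sqrt L\,\bar g(\hat\gamma)(i)=Z(i)-F_{i\mathcal A}F_{\mathcal{AA}}^{-1}Z_{\mathcal A}+o_P(1),\qquad i\notin\mathcal A.$$
Only finitely many nonzero linear forms in $Z$ occur, and each is bounded away from zero in probability. This proves part 2. Finally, fix $i\notin\mathcal S$. The event $\mathcal A=\mathcal S$ requires the second form to be nonnegative up to $o_P(1)$, which has limiting probability $1/2$. ∎

### B. Proof of Lemma 2

For part 1, by continuity assume $w\notin\{0,\frac12,1\}$. Put $a=-\log w$, $b=\log2$, $\mu_1=|a-b|/2$ and $\mu_2=(a+b)/2$. With $\varphi(x)=x\coth x$,
$$M_s=\frac{\sinh(s\mu_1)}{|2w-1|\sinh(s\mu_2)},\qquad-\partial_s\log M_s=\frac{\varphi(s\mu_2)-\varphi(s\mu_1)}s.$$
The derivative $\varphi'$ increases from $0$ to $1$. Moreover, $\mu_2-\mu_1=\min(a,b)$ and $(\mu_1+\mu_2)/2\ge b/2$. For $s\ge1/2$ it follows that
$$\tfrac12\varphi'(b/4)\min(a,b)\le-\partial_s\log M_s\le\min(a,b).$$
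We have $b(1-w)\le\min(a,b)\le2(1-w)$. Part 1 follows by integrating from the values
$$M_{1/2}^{-1}=\sqrt w+\sqrt2(1-w)\ge1+(\sqrt2-1)(1-w),\qquad M_1^{-1}=2-w.$$

For part 2 with $w=1$, we have $h=(1-\epsilon)/(z-\epsilon)$, whose modulus is at most $1/(1-2\beta)$. Otherwise, note that for $0\le c\le1-2\beta$,
$$|z-c|^2=c|z-1|^2+(1-c)(|z|^2-c)\ge c|z-1|^2+(1-c-2\beta)^2.$$
Put $x=w^{r/2}$ and $y=2^{-r/2}$. Apply this with $c=x^2$ and $c=y^2$. By Cauchy–Schwarz,
$$|z-x^2|\,|z-y^2|\ge|z-1|(x+y)(1-xy-2\beta).$$
Since $Q=(x^2-y^2)/(2w-1)$, we obtain $|h|\le M_{r/2}(1-xy)/(1-xy-2\beta)$. Finally, $1-xy\ge1-2^{-1/2}>2/7$. ∎

### C. Proof of Lemma 3

Constants in this proof may depend on the data, the network and $r$. The equilibrium is $\gamma_j=\hat\gamma$, $\zeta_j=\hat\gamma-a_j(\hat\gamma)$. Call $i$ active if $\hat\gamma(i)>0$. By (4), the inactive rows of $\nabla a_j(\hat\gamma)$ are rows of the identity, so the linearization of (8) is block triangular.

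*Eigenvalues.* Rescale the active block by $\Gamma$. An eigenvector $(e,\zeta)$ with eigenvalue $z$, and $p=\zeta+Je$, satisfy
$$(z-\epsilon)e=Q(W)p,\qquad(zI-W^r)p=(z-1)Je.$$
Hence $e\ne0$ and $T(z)e=0$. Conversely, every $z\ne1$ with $T(z)$ singular is an eigenvalue, because the second equation forces $\sum_j\zeta_j=0$.

Suppose $M_r(W)^{-1}\succ J$. Write $e^*T(z)e=c_2z^2-c_1z+c$. All three coefficients are positive, and
$$c_2-c=e^*(M_r(W)^{-1}-J)e>0,\qquad c_2-c_1+c=e^*T(1)e\ge0.$$
The only possible root with $|z|\ge1$ is therefore $z=1$. In that case $p=e$ is the same at all nodes, and $\sum_j\zeta_j=0$ gives $e^*(I-J)e=0$. This contradicts the hypothesis, because $M_r(1)=1$. So the active block is a contraction in a suitable norm.

*Inactive coordinates.* For inactive $i$, let $s_i$ be the average of $\gamma_j(i)$. Let $u_i$ collect the deviations $\gamma_j(i)-s_i$ and the values $\zeta_j(i)$. The preceding argument applies with $J=I$ on $\mathbf 1^\perp$, where $M_r(W)^{-1}\succ I$. In a suitable norm, with some $\vartheta<1$,
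$$\|u_i^+\|\le\vartheta\|u_i\|+O\big(\max_j\gamma_j(i)^2\big),\qquad s_i^+=s_i-\frac{1-\epsilon}L\sum_j\gamma_j(i)^2g_j(\gamma_j)(i). \tag{13}$$

*Part 1.* Consider the states with active error less than $\eta_1$, and with $0<s_i<\eta_2$ and $\|u_i\|<\eta_1s_i$ for all inactive $i$. Choose $\eta_1$ small, and then $\eta_2$ much smaller. These states form a nonempty open set with positive variances.

Since $\bar g(\hat\gamma)(i)>0$, (13) gives $s_i-Cs_i^2\le s_i^+\le s_i-cs_i^2$ and $\|u_i^+\|<\eta_1s_i^+$. The active error contracts up to a forcing term $O(\sum_is_i)$. Hence the set is invariant, each $s_i$ tends to zero, and the orbit converges.

*Part 2.* Suppose a positive orbit converges. Since $Q(W)$ is invertible, $\zeta$ converges too. By (8), the limit is a common vector $\gamma^\infty$ with $\gamma^\infty(i)^2\bar g(\gamma^\infty)(i)=0$ for all $i$.

If $\gamma^\infty(i)=0$, then (13) applies, and positivity gives $\gamma_j(i)\le Ls_i$. Thus $s_i^+/s_i\to1$ and $\|u_i\|/s_i\to0$, so
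$$s_i^+-s_i=-(1-\epsilon)s_i^2\big(\bar g(\gamma^\infty)(i)+o(1)\big).$$
As $s_i$ is positive and tends to zero, $\bar g(\gamma^\infty)(i)\ge0$. The limit is a KKT point and so equals $\hat\gamma$.

We finish as in [18]. The linearization is invertible, because $T(0)\succ0$, also with $J=I$. The center-stable manifold theorem [19, Thm. III.7] applies to a fixed point of a local diffeomorphism with an eigenvalue outside the unit circle. It states that all points whose forward orbits stay sufficiently near the fixed point lie in a submanifold of positive codimension. The map (8) is rational and its Jacobian determinant is not identically zero, so preimages of null sets are null. The states converging to the equilibrium therefore lie in a countable union of null sets. ∎

### D. A Local Averaging Lemma

**Lemma 4.** Let $A_j$ be i.i.d. random $n\times n$ matrix functions on a compact convex set, with mean $\bar A$. Suppose their norms and Lipschitz constants are bounded by a subexponential $\ell_j$. For each $\eta\in(0,1)$ there are $v,K\ge1$ with the following property.

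Let $P$ be symmetric, positive definite, stochastic and $v$-spread. Put
$$\Psi(x)=2\eta\|x\|^2+Kx^T(P^{-1}-I)x.$$
With probability at least $1-\eta$, the following hold for all $x$ and $\theta_0$.

1. $\big|\sum_jx_j^T(A_j-\bar A)(\theta_0)x_j\big|\le2\Psi(x)$.
2. Suppose $A_j=\nabla a_j$. Whenever $\|\theta_j-\theta_0\|\le\|e_j\|$ and $\|\theta_j-\theta_l\|\le\|e_j-e_l\|$ for all $j,l$,
$$\Big|\sum_jx_j^T\big[(a_j-\bar a)(\theta_j)-(a_j-\bar a)(\theta_0)\big]\Big|\le\Psi(x)+\Psi(e).$$

*Proof:* We first show that, for centered i.i.d. subexponential $X_j$ and $u\in(0,1)$,
$$\Pr\Big(\max_l\Big|\sum_jP_{lj}X_j\Big|>9u\Big)\le C_u\sum_je^{-c_u/P_{jj}}. \tag{14}$$
Consider nonnegative weights with sum at most $1$ and maximum at most $\mu$. By Bernstein's inequality, the weighted sum exceeds $u'\le1$ in modulus with probability at most $2e^{-cu'^2/\mu}$.

Let class $p\ge0$ consist of the $N_p$ nodes with $2^{-p-1}<P_{jj}\le2^{-p}$. Each of them has $|X_j|\le u2^p$, except with probability $2e^{-cu^22^p}$. Fix a row $l$ in class $p'$, and use $P_{lj}\le\sqrt{P_{ll}P_{jj}}$.

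- The classes $p\ge p'$ together contribute at most $u$, except with probability $2e^{-cu^22^{p'}}$.
- A class $p<p'$ on which the row has mass at most $4^{-p}$ contributes at most $u2^{-p}$.
- Any other class $p<p'$ has weights at most $2^{-(p+p')/2}$. It contributes at most $u2^{-(p'-p)/4}$, except with probability $2e^{-cu^22^p}$.

Columns of $P$ sum to one, so the last case occurs for at most $4^pN_p$ rows. The contributions total less than $9u$. The failure probabilities total at most $\sum_pN_p(4+2\cdot4^p)e^{-cu^22^p}$, which proves (14).

Choose $\ell_0$ with $\mathbb E[\ell_j1\{\ell_j>\ell_0\}]\le\eta/4$, and call $j$ light if $\ell_j\le\ell_0$ and heavy otherwise. Apply (14), after centering, to $\ell_j1\{\ell_j>\ell_0\}$ and to the entries of $A_j1\{\ell_j\le\ell_0\}$ on a finite net. For large $v$, with probability at least $1-\eta$, all $l$ and $\theta$ satisfy
$$\Big\|\sum_{j\text{ light}}P_{lj}A_j(\theta)-\bar A(\theta)\Big\|\le\eta,\qquad\sum_{j\text{ heavy}}P_{lj}\ell_j\le\eta. \tag{15}$$

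We prove part 2. Put $\psi_j=a_j-a_j(\theta_0)$ and $\Lambda=\mathrm{diag}(\ell_j1\{\ell_j>\ell_0\})$. The nonnegative matrix $P\Lambda$ has row sums at most $\eta$, so $\Lambda\preceq\eta P^{-1}$. The heavy nodes therefore contribute at most $\frac\eta2(x^TP^{-1}x+e^TP^{-1}e)$ in modulus to $\sum_jx_j^T\psi_j(\theta_j)$.

For the light nodes, insert $\sum_lP_{lj}=1$ and replace $x_j^T\psi_j(\theta_j)$ by $x_l^T\psi_j(\theta_l)$. The error is at most
$$\ell_0\sum_{j,l}P_{lj}\big(\|x_j\|\|e_j-e_l\|+\|x_j-x_l\|\|e_l\|\big).$$
Here $\sum_{j,l}P_{lj}\|e_j-e_l\|^2=2e^T(I-P)e\le2e^T(P^{-1}-I)e$, and likewise for $x$. So the error is at most
$$\eta(\|x\|^2+\|e\|^2)+\frac{\ell_0^2}{2\eta}\big(x^T(P^{-1}-I)x+e^T(P^{-1}-I)e\big).$$
Integrating (15) along segments shows that the remaining sum is within $\eta\|x\|\|e\|$ of $\sum_lx_l^T(\bar a(\theta_l)-\bar a(\theta_0))$. Adding the three bounds proves part 2.

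Part 1 is the same computation with the linear maps $\psi_j(x)=A_j(\theta_0)x$ and $e=x$. ∎

### E. Proof of Theorem 1(a) and (b)

We work on the event of Lemma 1, and rescale $\delta$ at the end.

*Part (a).* Apply Lemma 4 near $\gamma^*$ to
$$A_j=H_j+2\,\mathrm{diag}\big(1\{i\in\mathcal S\}\,g_j(i)/\gamma(i)\big),$$
with $P=e^{-s\Delta}$ and $s=\tau(v)$. The added diagonal entries are zero outside $\mathcal S$. By (3), $\bar A(\hat\gamma)\succeq\mu I$ for a constant $\mu>0$. Take $\eta\le\min(\mu/8,\delta)$.

By Lemma 2, $M_r(W)^{-1}-I$ dominates $c_0r\Delta$. When $c_0r\ge s$, it also dominates $(c_0r/s)(P^{-1}-I)$. Use (5), and apply part 1 of Lemma 4 to $\Gamma x$. For $r\ge Cs$ this gives
$$x^T(M_r(W)^{-1}-J)x\ge\frac{c_0r}2x^T\Delta x+\frac\mu2\|\Gamma x\|^2+\sum_{i\text{ spurious}}2\hat\gamma(i)\sum_jg_j(\hat\gamma)(i)\,x_j(i)^2. \tag{16}$$

Fix a spurious $i$. Abbreviate $g_j=g_j(\hat\gamma)(i)$ and $g_j^*=g_j(\gamma^*)(i)$. Write $x_j(i)=\bar x+f_j$ with $\sum_jf_j=0$, and put $\mathcal E=f^T\Delta f$. Then $f_j^2\le R_j\mathcal E$. Since $\sum_jg_j=0$, the inner sum in (16) equals $2\bar x\sum_jg_jf_j+\sum_jg_jf_j^2$.

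Using $|g_j-g_j^*|\le K\ell_j/\sqrt L$, we get
$$\Big|\sum_jg_jf_j\Big|\le\Big(\|(\Delta^\dagger)^{1/2}g^*\|+\frac K{\sqrt L}\sum_j\ell_j\sqrt{R_j}\Big)\sqrt{\mathcal E},$$
$$\Big|\sum_jg_jf_j^2\Big|\le\Big(\|(\Delta^\dagger)^{1/2}\mathrm{diag}(g^*)(\Delta^\dagger)^{1/2}\|_F+\frac K{\sqrt L}\sum_j\ell_jR_j\Big)\mathcal E.$$
The $g_j^*$ are centered and i.i.d. The two squared norms therefore have expectations proportional to $\sum_jR_j$ and $\sum_jR_j^2$. By Markov's inequality, the brackets are $O(\sqrt{LR})$ and $O(\sqrt L\,R)$ for all $i\notin\mathcal S$, with probability at least $1-\delta$.

Since $\hat\gamma(i)\le K/\sqrt L$, the contribution of $i$ to the last sum in (16) is at least
$$-\frac\mu4\hat\gamma(i)^2L\bar x^2-O(R)\,\mathcal E.$$
For $r\ge CR$, the right side of (16) is thus at least $\frac\mu4\|\Gamma x\|^2$. Part 1 of Lemma 3 applies.

*Part (b).* Put $p_j=(e^{-2r\Delta})_{jj}$ and $U=h(2,W)$. By Lemma 2,
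$$U\succeq Q(W)/4\succeq M_r(W)/8\succeq e^{-2r\Delta}/8.$$
Fix $i\in\mathcal S$, and let $x$ be the $j$th column of $U$, placed in coordinate $i$. Since $T(2)=U^{-1}-J$ and every $J_l\succeq0$,
$$x^TT(2)x\le U_{jj}-U_{jj}^2J_j(i,i).$$
This is negative if $J_j(i,i)>8/p_j$. For large real $z$, $T(z)\succ0$, so in that case $T(z)$ is singular at some $z>2$.

For $\gamma$ near $\gamma^*$, (5) gives $J_j(i,i)\ge c\,q_j(i)^2$, because $E_j(i,i)\ge(1+\gamma(i)/\sigma^2)^{-1}$. Let $\phi$ be column $i$ of $\Phi_j$. The event $\|y_j-u\phi\|\le1$ implies $q_j(i)\ge cu-\sigma^{-2}$ for all such $\gamma$, including $\hat\gamma$.

Take $u$ to be a large constant times $p_j^{-1/2}$. The event then implies $J_j(i,i)>8/p_j$. Since the noise is Gaussian, it has probability at least $e^{-C/p_j}$ for large $C$. These events are independent across nodes, so the probability that none occurs is at most $\exp(-\sum_je^{-C/p_j})$. If $2r<\tau(1/C)$, this is at most $e^{-C}$. Part 2 of Lemma 3 applies. ∎

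### F. Proof of Theorem 1(c)

It suffices to show that the probability of nonconvergence has lower limit at least $1/2$ along every sequence with $L\to\infty$ and $r=o(L)$. Part (b) covers bounded $r$, so assume $r\to\infty$. Work on the event of Lemma 1.

Put $V=I-J$ and $Y(z,w)=h(z,w)^{-1}-1$. Then
$$T(z)/(z-1)=Y(z,W)+V.$$
We find a zero of its determinant outside the unit circle.

*Step 1: The unperturbed frequencies.* At frequency $p$, with $|p|\le L/2$, the eigenvalue of $W$ is $w_p=((1+2\cos(2\pi p/L))/3)^2$. Put $\lambda_p=1-w_p^r$, so that $\lambda_p\asymp\min(1,rp^2/L^2)$. From (9),
$$Y(z,w_p)=\frac{(z-1)^2+b_p(z-1)+(1-\epsilon)\lambda_p}{Q(w_p)(z-1)}, \tag{17}$$
where $b_p=\lambda_p+1-\epsilon-Q(w_p)\in[\lambda_p,2\lambda_p]$.

Fix an integer $l\ge1$. For $p=l$ the numerator has conjugate roots $z_l,\bar z_l$, with
$$z_l-1=\mathrm i\sqrt{\lambda_l}\,(1+o(1)),\qquad|z_l|^2=1-O(\lambda_l)=1-o(1/L).$$
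Put $z=z_l+\xi/L$, with $\xi$ in a fixed compact subset of $\{\mathrm{Re}\,\xi\ge1\}$. Then $|z|>1$ for large $L$. Since $1/L=o(\sqrt{\lambda_l})$ and $Q(w_l)\to1$,
$$LY(z,w_l)=2\xi+o(1). \tag{18}$$

Define $\omega_{\pm l}=1/L$, and $\omega_p=(\lambda_p+\lambda_l)/\sqrt{\lambda_l}$ for the other frequencies. The numerator in (17) is $\lambda_p(1+o(1))-\lambda_l(1+o(1))$, uniformly in $p$. For bounded $p$ we have $\lambda_p/\lambda_l\to p^2/l^2$, and for large $|p|$ this ratio is large. As $Q\le1$,
$$|Y(z,w_p)|\ge c_l\,\omega_p,\qquad p\ne\pm l. \tag{19}$$
For these $p$ we also have $\omega_p^{-1}=O_l\big(\sqrt r/L+L/(\sqrt r(1+p^2))\big)$. Summing gives
$$\mu_0:=\frac1L\sum_{p\ne\pm l}\frac1{\omega_p}=O_l(r^{-1/2}),\qquad\mu_1:=\frac1L\sum_p\frac1{1+\omega_p}=O_l\Big(\frac{\sqrt r}L+\frac1{L^{1/2}r^{1/4}}\Big).$$
In particular, $\mu_0\to0$ and $L\mu_1^2\to0$.

*Step 2: The random part.* Let $\mathcal W$ multiply frequency $p$ by $1+\omega_p$ in the coordinates of $\mathcal S$, and by $\omega_p$ in the spurious coordinates. Let $\bar V$ be the function $\gamma\mapsto\mathbb EV_j(\gamma)$ evaluated at $\hat\gamma$, repeated at every node. We claim that
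$$\big\|\mathcal W^{-1/2}(V-\bar V)\mathcal W^{-1/2}-2G\big\|=o_P(1). \tag{20}$$
Here $G$ acts only on frequencies $\pm l$ of the spurious coordinates. In coordinate $i$, it is the compression of $L\hat\gamma(i)\,\mathrm{diag}_j(g_j(\gamma^*)(i))$ to these two frequencies.

Consider an entry of $V_j-\bar V$ with $\nu\in\{0,1,2\}$ spurious indices, and expand $g_j$ and $H_j$ in (5) about $\gamma^*$. Set aside the diagonal term $2\hat\gamma(i)g_j(\gamma^*)(i)$ for spurious $i$. What remains is a bounded number of terms $uX_j$, plus a remainder $O_P(L^{-(\nu+1)/2}\log L)$ uniformly in $j$. In each term the $X_j$ are centered and i.i.d. with finite variance, and $u=O(L^{-\nu/2})$ does not depend on $j$.

The weights magnify an entry by at most $L^{\nu/2}$, so the remainder is negligible. For positive semidefinite circulants $U,U'$ with diagonal entries $\mu,\mu'$,
$$\mathbb E\|U^{1/2}\mathrm{diag}(X)U'^{1/2}\|_F^2=L\mu\mu'\,\mathrm{Var}(X_1).$$
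The diagonal of $\mathcal W^{-1}$ is $\mu_1$ on $\mathcal S$ and $\mu_0+2$ on the spurious coordinates. For $\nu=0,1,2$, the squared norms of the weighted terms are thus of order
$$L\mu_1^2,\qquad\mu_1(\mu_0+2),\qquad(\mu_0+2)^2/L$$
in probability. The term set aside equals $2G$ on the $\pm l$ block, and has squared norm $O_P(\mu_0(\mu_0+2))$ outside it. All these bounds tend to zero, which proves (20).

The matrix $G$ is Hermitian. Its eigenvalues in coordinate $i$ are
$$\sqrt L\,\hat\gamma(i)\big(Z_0(i)\pm|Z_{2l}(i)|\big),\qquad Z_p=\frac1{\sqrt L}\sum_jg_j(\gamma^*)e^{2\pi\mathrm ipj/L}. \tag{21}$$

*Step 3: The mean part.* For $u\in[0,1]$, let $\bar V_u$ be $\bar V$ with all entries outside the $\mathcal S\times\mathcal S$ block multiplied by $u$. Put
$$\mathcal T_u(\xi)=\mathcal W^{-1/2}\big(Y(z,W)+\bar V_u\big)\mathcal W^{-1/2}+2G.$$
This is block diagonal in frequency, with $\pm l$ grouped together. By (3) and (5), an entry of $\bar V$ with $\nu$ spurious indices is $O(L^{-\nu/2})$. Also, $I-\bar V_{\mathcal{SS}}$ is positive semidefinite with norm at most $1-c$.

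Lemma 2 and the maximum principle give $|1+Y|\ge1$ for $|z|>1$. Hence the least singular value of $Y+\bar V_{\mathcal{SS}}$ is at least $c|1+Y|\ge\frac c3(1+|Y|)$.

At a frequency $p\ne\pm l$, this bound and (19) show that the block of $\mathcal T_0$ has a bounded inverse. The entries multiplied by $u$ are $o(1)$, since $L\omega_p\ge L\sqrt{\lambda_l}\to\infty$.

At frequencies $\pm l$, eliminate the coordinates in $\mathcal S$. By (18), the Schur complement is $2(\xi I+G)$ plus a matrix of norm at most $2K_1+o(1)$. The constant $K_1$ depends only on the model and the constant $K$ of Lemma 1, and not on $l$.

It follows that $\mathcal T_u(\xi)^{-1}$ is bounded uniformly in $u$ whenever $\xi$ is at distance at least $K_1+1$ from the eigenvalues of $-G$.

*Step 4: Choice of frequency.* For fixed $i$ and $N$, the central limit theorem shows that $Z_2(i),Z_4(i),\dots,Z_{2N}(i)$ converge to i.i.d. nondegenerate complex Gaussians. Their largest modulus is thus arbitrarily large with high probability when $N$ is large. Also, $Z_0$ is bounded in probability, and $\sqrt L\hat\gamma(i)\ge1/K$ for spurious $i$.

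Put $K_2=2+4n(K_1+1)$. By (21), we can fix $N$ so that the following holds outside an event of probability $O(\delta)$. If a spurious coordinate exists, then for some $l\le N$ the largest eigenvalue $\xi_{\max}$ of $-G$ is at least $K_2$, and $\|G\|$ is bounded by a constant. Steps 1–3 hold simultaneously for all $l\le N$.

There are at most $2n$ eigenvalues, so some $\xi_0\in[1,K_2]$ is at distance at least $K_1+1$ from all of them. Take the disc with diameter $[\xi_0,\xi_{\max}+K_1+1]$. It lies in $\{\mathrm{Re}\,\xi\ge1\}$ and contains $\xi_{\max}$. Its boundary is at distance at least $K_1+1$ from every eigenvalue.

By (18) and Rouché's theorem, $\det\mathcal T_0$ has a zero in the disc. Now increase $u$ to $1$, and then add the error in (20) continuously. By Step 3, no zero meets the boundary. The argument principle gives a zero of $\det(Y(z,W)+V)$ in the disc, and hence a singular $T(z)$ with $|z|>1$.

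By Lemmas 1 and 3, nonconvergence has probability at least $1/2-O(\delta)-o(1)$. Since $\delta$ is arbitrary, the claim follows. ∎

### G. Proof of Theorem 2

*The equilibrium.* Brouwer's theorem gives a fixed point $\hat\theta$. By (H2), any fixed point satisfies
$$(1-\kappa)\|\hat\theta-\theta^*\|\le\sup_\Omega\Big\|L^{-1}\sum_ja_j-\bar a\Big\|=o_P(1).$$
Put $\kappa_1=(1+\kappa)/2$. With probability tending to one,
$$\|\bar a(\theta)-\bar a(\hat\theta)\|\le\kappa_1\|\theta-\hat\theta\|\qquad\text{on }\Omega. \tag{22}$$
In a small fixed ball about $\theta^*$, this follows from continuity of $\nabla\bar a$. Outside it, use the bound $\kappa\|\theta-\hat\theta\|+2\|\hat\theta-\theta^*\|$ for the left side.

The scheme has an equilibrium with every $\gamma_j$ equal to $\gamma^\infty=(1-\alpha)\hat\theta+\alpha L^{-1}\sum_ja_j(\hat\theta)$, and $\Pi\gamma^\infty=\hat\theta$. Put $e_j=\gamma_j-\gamma^\infty$, and let $u_j$ be the deviation of (12) from its equilibrium value.

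*Gain of the local updates.* Let $c_1=(1-\kappa_1)/2$ and $\eta\le\min(c_1/4,\delta/2)$. Apply part 2 of Lemma 4 with $\theta_j=\Pi\gamma_j$, which is allowed because $\Pi$ is nonexpansive. Together with (22), it gives for every $x$
$$x^Tu\le(1-2\alpha c_1)\|x\|\|e\|+\alpha\Psi(x)+\alpha\Psi(e)\le\frac{1-\alpha c_1}2\big(x^TNx+e^TNe\big),$$
where $N=I+4\alpha K(P^{-1}-I)$. Taking $x=N^{-1}u/(1-\alpha c_1)$ yields
$$\|N^{-1/2}u\|\le(1-\alpha c_1)\|N^{1/2}e\|. \tag{23}$$

*Choice of $P$.* We need a $v$-spread $P$ that is a function of $W$ and satisfies
$$N\preceq e^{c_0r\Delta/2}\preceq M_{r/2}(W)^{-1}. \tag{24}$$
The second inequality is Lemma 2. If $r\ge C\tau(C)$, take $P=e^{-\tau(v)\Delta}$. Bernoulli's inequality gives $N\preceq e^{4K\tau(v)\Delta}$, so (24) holds.

Now suppose $r\ge C\alpha D\log^2L$. By (7), for $f\in\mathbb R^L$,
$$f^T\Delta f=\sum_b\sum_{j\in\mathcal N_b}d_j^{-1}(f_j-f_b)^2,$$
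where $f_b$ is the weighted mean at bridge $b$. Put $L_0=\lceil2v\log(vL)\rceil\le L$. By connectivity, at least $L_0$ nodes $l$ are within $2L_0$ edges of a given node $j$ in the node–bridge graph. For each of them, Cauchy–Schwarz along a shortest path gives $(f_j-f_l)^2\le2DL_0f^T\Delta f$. Averaging over $L_0$ such nodes,
$$f_j^2\le\frac2{L_0}f^T(I+s\Delta)f,\qquad s=2DL_0^2.$$
Hence the stochastic matrix $P=(I+s\Delta)^{-1}$ has $P_{jj}\le2/L_0$ and is $v$-spread. Here $N=I+4\alpha Ks\Delta$, so (24) again holds.

*Closing the loop.* Put
$$\beta=\min\Big\{\frac{\alpha c_1}{14},\ \frac{1-(1-\mathrm{gap})^r}2\Big\},\qquad\|x\|_{[t]}^2=\sum_{t'\le t}(1-\beta)^{-2t'}\|x^{t'}\|^2.$$
This $\beta$ is at least a constant multiple of $\min\{\alpha,r\cdot\mathrm{gap}\}$.

By (8), $e$ is the sum of a free response $e_{\rm free}$ and the output of the causal filter $h(z,W)$ with input $u$. Since $\sum_j\zeta_j=0$, all poles have modulus at most $1-2\beta$. Parseval's identity, Lemma 2, (23) and (24) give
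$$\|N^{1/2}e\|_{[t]}\le\|N^{1/2}e_{\rm free}\|_{[\infty]}+\frac{1-\alpha c_1}{1-7\beta}\,\|N^{1/2}e\|_{[t]}.$$
The last factor is less than one, and the free term is bounded by a multiple of the initial distance. Thus $\|e^t\|$ is at most a constant times $(1-\beta)^t$ times that distance.

The error in $\zeta^t$ equals $Q(W)^{-1}(e^{t+1}-\epsilon e^t)-u^t$, so it obeys the same bound. A second centralized fixed point would give a second equilibrium, which global convergence excludes. ∎
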